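\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\joinro}{\textsc{JoinRO}}
\newcommand{\planro}{\textsc{PlanRO}}
\newcommand{\subw}{\mathrm{subw}}

\begin{document}
\title{Computing Read-Once Forms in Linear Time from Provenance Graphs of Queries without Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability of a query on a tuple-independent database is easy to compute once its event expression is written in \emph{read-once form}, with no variable repeated. For conjunctive queries without self-joins, Roy, Perduca and Tannen find this form, when it exists, from the provenance graph of a query plan. Their time bound is at least $n m_H$, where the graph has $n$ variables and $m_H$ edges. We solve the same problem deterministically in time and space $O(m_H)$, for every plan and with no further dependence on the query. For a fixed acyclic query without self-joins, the whole computation is then linear in the database.

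For fixed queries we also remove the need for a plan. Without self-joins, the problem is within a logarithmic factor of any algorithm that lists the tuples contributing to the answer. For a fixed union of conjunctive queries, with self-joins allowed, we solve it in time $\tilde O(n^{w})$ on $n$ tuples. Here $w\ge 1$ bounds the submodular width of the queries obtained from the disjuncts by unifying atoms.
\end{abstract}

\section{Introduction}

In a \emph{tuple-independent} probabilistic database $I$, every tuple is present with its own probability, independently of the rest. Treating tuples as boolean variables, a boolean query $Q$ determines a monotone \emph{event expression} $Q(I)$, and answering the query means computing the probability of this expression. For a conjunctive query without self-joins, this is \#P-hard unless the query is \emph{hierarchical}, that is, unless the sets of atoms containing any two query variables are nested or disjoint~\cite{DS}.

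A hard query can still have easy instances. If $Q(I)$ is equivalent to an expression in which no variable is repeated, then the operands of each operation are independent and one pass gives the probability. Such a $Q(I)$ is called \emph{read-once}. We write $+$ for disjunction and $\cdot$ for conjunction.

\begin{example}\label{ex}
The query $Q() :- R(x,y),S(y,z),T(z,u)$ is not hierarchical. Let the three tables consist of the tuples $r_i=(i,0)$, $s_i=(0,i)$ and $t_i=(i,0)$ for $1\le i\le\ell$. The plan $\pi_{()}(\pi_z(\pi_yR\bowtie S)\bowtie T)$ produces $\sum_j((\sum_i r_i)s_j)t_j$, whose read-once form is
\[
(r_1+\cdots+r_\ell)(s_1t_1+\cdots+s_\ell t_\ell).
\]
With common subexpressions shared, the output of the plan has size $O(\ell)$. But its disjunctive normal form (DNF) has $\ell^2$ terms, and all $\ell^2$ pairs $r_i,s_j$ occur together in some term.
\end{example}

\noindent\textbf{The read-once problem.} Given $Q$ and $I$, decide whether $Q(I)$ is read-once, and if so output its read-once form.

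\medskip
For conjunctive queries without self-joins, the best bound that we know of is due to Roy, Perduca and Tannen~\cite{RPT}. Their input is the \emph{provenance graph} $H$, the DAG that records the execution of a plan. They compute the \emph{co-table graph}, which links co-occurring tuples of joined tables, and then decompose it recursively. Their Theorems~1 and~2 together give time
\begin{equation}\label{eq:old}
O\bigl(nm_H+\beta_Hm_{co}+k^2\alpha\log\alpha+(m_C+n)\min(k,\sqrt n)\bigr).
\end{equation}
Here $n$ counts tuples, $k$ counts tables, and $\alpha$ is the maximum arity. The graph $H$ has $m_H$ edges and width $\beta_H$, there are $m_{co}$ co-occurring pairs of tuples, and $m_C$ of these are edges of the co-table graph. Example~\ref{ex} shows that writing down the co-table graph can by itself take time quadratic in $m_H$.

Our main result (Theorem~\ref{thm:main}) replaces~(\ref{eq:old}) by $O(m_H)$ for the same queries and plans. The algorithm is deterministic, and the hidden constant does not depend on the query. Thus solving the read-once problem costs only a constant factor more than writing down $H$.

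Like Sen, Deshpande and Getoor~\cite{SDG}, we combine read-once forms from the bottom of the plan upward. We keep one formula for a whole intermediate table, with one monomial for each class of interchangeable tuples. Suitably reduced, this formula has size linear in the table. We then show that two such formulas can be joined in time linear in the number of joining pairs, even when the monomials are too long to be written out in that time.

For a fixed query, building $H$ may be the expensive step, and we give two results that avoid it. Without self-joins, $O(\log n)$ calls to any procedure that removes the non-contributing tuples suffice. Conversely, for non-hierarchical queries the problem is at least as hard as ordinary query evaluation (Theorem~\ref{thm:oracle}). We also treat self-joins and unions, which~\cite{RPT} does not cover. For each fixed union of conjunctive queries we obtain time $\tilde O(n^{w})$, where $w\ge1$ bounds the submodular width of the disjuncts and of the queries obtained from them by unifying atoms (Theorem~\ref{thm:ucq}).

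\smallskip\noindent\textbf{Roadmap.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:join} handles one join and Section~\ref{sec:main} a whole plan. Section~\ref{sec:noplan} gives the results for fixed queries. Sections~\ref{sec:disc}--\ref{sec:concl} compare running times, discuss related work and list open questions. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We use a RAM with words of logarithmic length. Database values are polynomially bounded integers. Radix sort orders $N$ keys, each made of $O(1)$ integers of magnitude $N^{O(1)}$, in time $O(N)$. Each subroutine numbers its objects locally, so that this bound applies. The notation $\tilde O$ hides polylogarithmic factors. The constant \emph{false} counts as read-once. Our algorithms detect that case at the start, so in describing them we assume that $Q$ holds on $I$.

A \textbf{formula} always means a tree with $+$-nodes and $\cdot$-nodes and with distinct variables at its leaves. We keep formulas \emph{canonical}: internal nodes have at least two children, and the two labels alternate. This can be restored in linear time, and equivalent canonical formulas differ only in the order of children~\cite{GG}. We write $|F|$ for the number of nodes. A formula is \textbf{tidy} if no $\cdot$-node has two children that are leaves.

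A \textbf{monomial} of $F$ is the set of leaves visited by starting at the root and following one child of each $+$-node and all children of each $\cdot$-node. The family $M(F)$ of monomials is the family of prime implicants of $F$. In particular it is an antichain under inclusion. A family of sets is \emph{read-once} if it equals $M(F)$ for some $F$. We write $M|_X=\{m\cap X:m\in M\}$.

Suppose each variable $x$ of a family $M$ is given a formula $B_x$, its \textbf{block}, and different blocks have disjoint variables. The \textbf{expansion} of $m\in M$ consists of all sets $\bigcup_{x\in m}b_x$ with $b_x\in M(B_x)$. We write $M[B]$ for the union of these expansions, which are pairwise disjoint.

\begin{lemma}\label{lem:subst}
A nonempty family $M$ of nonempty sets is read-once if and only if $M[B]$ is.
\end{lemma}
\begin{proof}
For one direction, put the blocks at the leaves of a formula for $M$. For the other, choose $b_x\in M(B_x)$ and $z_x\in b_x$ for each $x$. Set the other variables of $b_x$ to true and the variables of $B_x$ outside $b_x$ to false. Then $B_x$ becomes $z_x$, so the function of $M$ is a restriction of a read-once function and is read-once. Since $M[B]$ is an antichain, so is $M$. Hence $M$ is the family of prime implicants of this function.
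\end{proof}

\begin{definition}
Let $\kappa$ be a partition of $M(G)$. A \textbf{quotient} of $(G,\kappa)$ is a formula $G'$ with blocks such that the expansions of the monomials of $G'$ are exactly the classes of $\kappa$.
\end{definition}

A \textbf{cut} of $F$ is a partition $(X,Y)$ of its variables into two nonempty sides such that, at each $+$-node, all children contain variables from the same side or sides. Let $F|_X$ be the canonical form of $F$ after deleting the subtrees that have no variable in $X$. For a cut, induction on the tree shows two things. A node containing a variable of one side has such a variable in each of its monomials, and $M(F|_X)=M(F)|_X$.

\begin{lemma}\label{lem:cut}
Let $(X,Y)$ partition the variables of $F$ into nonempty sets, and suppose that $M(F)|_X$ and $M(F)|_Y$ are antichains. Then $(X,Y)$ is a cut. Any two of the sets
\[
\Gamma(m)=\{c\subseteq Y: m\cup c\in M(F)\},\qquad m\in M(F|_X),
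\]
are equal or disjoint, and $F|_X$ has a quotient for the partition according to $\Gamma$.
\end{lemma}
\begin{proof}
Suppose one child of a $+$-node contains $x\in X$ and another contains no variable of $X$. Take a monomial containing $x$ and switch to the second child. Its part in $X$ strictly shrinks, a contradiction. The same holds for $Y$, so $(X,Y)$ is a cut.

Replace each maximal subtree with variables only in $X$ by a new variable, whose block is that subtree. This gives a formula $F'$ with a cut $(X',Y)$, in which every $+$-node contains a variable of $Y$. Two distinct monomials of $F'$ choose different children at some $+$-node visited by both. Each contains a variable of $Y$ below its chosen child, so they differ on $Y$. Therefore distinct monomials $m'$ of $F'|_{X'}$ have disjoint sets of completions in $F'$. For $m$ in the expansion of $m'$, the set $\Gamma(m)$ is the set of completions of $m'$. Both claims follow, with quotient $F'|_{X'}$.
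\end{proof}

Until Section~\ref{sec:noplan}, the query is $Q():-R_1(\mathbf x_1),\ldots,R_k(\mathbf x_k)$ with distinct table names. A \textbf{witness} is a set of $k$ tuples, one per table, that satisfies $Q$. The family $W$ of witnesses is the family of prime implicants of $Q(I)$.

A \textbf{plan} computes $Q$ by selections, projections and binary joins, and uses each table once. Its \textbf{provenance graph} $H$~\cite{RPT} has a leaf for each input tuple. A tuple produced by a join is a $\cdot$-node over the two joined tuples. A tuple produced by a projection is a $+$-node over the tuples that project to it. Nodes not reachable from the root are removed. As in~\cite{RPT}, $H$ is given in layers corresponding to the operators of the plan. We define the monomials $M(g)$ of a node $g$ as for formulas. Those of the root are the witnesses.

\section{Computing the Join of Two Read-Once Forms}\label{sec:join}

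We refer to a monomial by an integer, its \emph{rank}, defined below. This section proves the following theorem.

\begin{theorem}\label{thm:join}
Let $G_1,G_2$ be tidy formulas on disjoint variable sets $X_1,X_2$. Let $J\subseteq M(G_1)\times M(G_2)$ be given as a list of pairs of ranks, in which every monomial of $G_1$ and of $G_2$ appears. In time $O(|J|)$ one can decide whether
\[
M_J=\{m_1\cup m_2:(m_1,m_2)\in J\}
\]
is read-once. If it is, one obtains its formula $G$ and the correspondence between $J$ and the ranks of $G$.
\end{theorem}

The proof uses three lemmas, which are proved in Appendix~\ref{app:join}. The first lets us work with all monomials at constant cost each, whatever their length.

\begin{lemma}[Ranks]\label{lem:rank}
Let $F$ have $N$ monomials. Each of the following takes time $O(|F|+N)$.
\begin{enumerate}
\item Computing weights $\rho(x)$ on the variables such that the rank $\rho(m)=\sum_{x\in m}\rho(x)$ is a bijection from $M(F)$ to $\{0,\ldots,N-1\}$. At each $+$-node, all monomials of an earlier child weigh less than all monomials of a later child.
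\item Given any weights on the variables, listing the total weight of every monomial, indexed by rank.
\item Given a number for each monomial, finding for every node the least and greatest number of a monomial that visits it.
\end{enumerate}
Moreover, $|F|\le5N$ if $F$ is tidy.
\end{lemma}

All numbers to which we apply this lemma are polynomially bounded.

\begin{lemma}[Quotients]\label{lem:quot}
Given a formula $G$ with $N$ monomials and a partition $\kappa$ of their ranks, one can decide in time $O(|G|+N)$ whether $(G,\kappa)$ has a quotient. If it does, one obtains a tidy quotient and the correspondence between its ranks and the classes.
\end{lemma}

The third lemma treats a one-to-one join. If such a join is read-once, the two formulas are essentially two contractions of one tree, and that tree can be recovered from them.

\begin{lemma}[One-to-one joins]\label{lem:merge}
In the setting of Theorem~\ref{thm:join}, suppose that $J$ is a bijection and $M_J$ is read-once. Then the formula of $M_J$ can be computed in time $O(|J|)$.
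\end{lemma}

\paragraph{Algorithm \joinro$(G_1,G_2,J)$.}
\begin{enumerate}
\item View $J$ as a bipartite graph and partition each $M(G_i)$ by connected component. Compute tidy quotients $G_1',G_2'$ by Lemma~\ref{lem:quot}.
\item The components define a bijection $J'$ between $M(G_1')$ and $M(G_2')$. Run the algorithm of Lemma~\ref{lem:merge} on it.
\item Substitute the blocks from Step~1 into the result, and let $G$ be the canonical form.
\item Check that $G$ is a formula with cut $(X_1,X_2)$, that $G|_{X_i}=G_i$ for $i=1,2$, and that $G$ has $|J|$ monomials.
\item Extend the rank weights $\rho_i$ of $G_i$ by zero to the other side. List the pairs $(\rho_1(m),\rho_2(m))$ for $m\in M(G)$. Return $G$ if they form the set $J$.
\end{enumerate}
The algorithm answers ``not read-once'' if a check fails, if an operation is undefined, or if Step~2 exceeds the time bound of Lemma~\ref{lem:merge}.

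\paragraph{Correctness.}
If Step~4 succeeds, every monomial of $G$ is a union $m_1\cup m_2$ with $m_i\in M(G_i)$, and the two ranks identify it. So Step~5 succeeds exactly when $M(G)=M_J$.

Conversely, let $M_J$ be read-once. Its projections are the antichains $M(G_1)$ and $M(G_2)$, so Lemma~\ref{lem:cut} applies to both sides. It shows that the components of $J$ are complete bipartite graphs and that both quotients exist. Thus $M_J=M_{J'}[B]$, where $B$ denotes the blocks of Step~1. By Lemma~\ref{lem:subst}, $M_{J'}$ is read-once. Step~2 finds its formula, Step~3 gives the formula of $M_J$, and all checks succeed.

\paragraph{Time Complexity.}
Each $G_i$ has at most $|J|$ monomials and is tidy, so $|G_i|\le5|J|$. Steps~1--3 therefore take time $O(|J|)$. In Step~4 we compare formulas after sorting the children of all nodes by their least variable. We count monomials bottom-up and stop if a count exceeds $|J|$. Step~5 uses Lemma~\ref{lem:rank}(2) and a radix sort, which also yields the correspondence with $J$. This proves Theorem~\ref{thm:join}.

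\section{Computing the Read-Once Form}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $H$ be the provenance graph, on an instance $I$, of any plan for a boolean conjunctive query $Q$ without self-joins. Given $H$, the deterministic algorithm \planro\ below
\begin{enumerate}
\item decides whether $Q(I)$ is read-once, and if so returns its read-once form, and
\item uses time and space $O(m_H)$, with a constant independent of $Q$.
\end{enumerate}
\end{theorem}

\subsection{Classes of Intermediate Tuples}

Call the tables and joins of the plan its \emph{stages}. They form a binary tree. For a stage $\nu$, let $A_\nu$ be the set of tuples in the tables at or below it, and put $W_\nu=W|_{A_\nu}$. Let $L_\nu$ be the set of leaves or $\cdot$-nodes of $H$ created at $\nu$. If $\nu$ is not the top stage, let $U_\nu$ be the set of nodes that it passes to the next join, after any selections and projections. Each node of $L_\nu$ equals, or lies below, exactly one node of $U_\nu$.

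One tuple from each table of a subplan produces at most one tuple of its result. Also, every node of $H$ contributes to the root. Hence
\begin{equation}\label{eq:part}
\text{the sets $M(g)$, $g\in L_\nu$, partition $W_\nu$, and so do the sets $M(g)$, $g\in U_\nu$.}
\end{equation}

For $m\in W_\nu$, let $\Gamma(m)$ be the family of \emph{completions}: the sets $c$ disjoint from $A_\nu$ with $m\cup c\in W$. This family depends only on the values that $m$ gives to the query variables shared with the remaining tables. Any one completion determines those values. So any two families $\Gamma(m)$ are equal or disjoint, whether or not $W$ is read-once. The \emph{classes} of $\nu$ are the classes of $W_\nu$ under equality of $\Gamma$.

\begin{lemma}\label{lem:class}
All monomials of a node $g$ in $L_\nu$ or $U_\nu$ lie in one class $\kappa(g)$. The labels $\kappa(g)$ for all stages can be computed in time $O(m_H)$.
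\end{lemma}
\begin{proof}
We go from the top stage down. The top stage has one class. Let $\nu$ be a join of stages $\nu_1,\nu_2$, and suppose $L_\nu$ is labeled. For $g\in U_{\nu_1}$ put
\[
\Delta(g)=\{(g',\kappa(h)) : h\in L_\nu\text{ has children $g$ and $g'$}\}.
\]
By~(\ref{eq:part}), the completions of any $m\in M(g)$ are the sets $m'\cup c$ such that, for some $(g',j)\in\Delta(g)$, we have $m'\in M(g')$ and $c$ completes class $j$. So they depend only on $\Delta(g)$. They also determine $\Delta(g)$, because $m'$ determines $g'$ and $c$ determines $j$.

If two sets $\Delta(g)$ intersect, the two nodes share a completion and so have the same class. Thus two nodes have the same class exactly when their sets $\Delta$ have the same least element. One radix sort labels $U_{\nu_1}$ in time $O(|L_\nu|)$, and likewise $U_{\nu_2}$. We then copy the labels down through the $+$-nodes to $L_{\nu_1}$ and $L_{\nu_2}$.
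\end{proof}

\subsection{Algorithm \planro}

For each stage $\nu$ below the top, we compute a tidy formula $G_\nu$ with the following invariant.
\begin{quote}
$(*)$ The variables of $G_\nu$ have blocks over $A_\nu$, and the expansions of its monomials are exactly the classes of $\nu$.
\end{quote}
We also keep the correspondence between ranks and classes. A new block is stored as a formula over earlier variables, with pointers to their blocks. These pointers are followed only in the last step.

First compute the labels of Lemma~\ref{lem:class}. Then process the stages $\nu$ from the bottom up.
\begin{enumerate}
\item If $\nu$ is a table, let $G$ be the sum of the tuples in $L_\nu$, each being its own block.
\item If $\nu$ joins $\nu_1$ and $\nu_2$, let $J$ be the set of pairs $(\kappa(g),\kappa(g'))$ over the nodes $g\cdot g'$ of $L_\nu$. Let $G=\joinro(G_{\nu_1},G_{\nu_2},J)$.
\item If $\nu$ is not the top stage, label each monomial of $G$ by $\kappa(h)$, for a node $h\in L_\nu$ that gave rise to it. Let $G_\nu$ be a tidy quotient for this labeling (Lemma~\ref{lem:quot}).
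\item If $\nu$ is the top stage, substitute all blocks into $G$ and return the canonical form.
\end{enumerate}
If Step~2 or Step~3 fails, answer ``not read-once''.

\paragraph{Correctness.}

\begin{lemma}[Soundness]\label{lem:sound}
As long as no step fails, $M(G)[B]=W_\nu$ at each stage, where $B$ denotes the blocks. The expansion of each monomial of $G$ lies in one class, and $(*)$ holds. In particular, a returned formula has monomials $W$.
\end{lemma}
\begin{proof}
The first two claims are immediate at a table. At a join, let $m_1\cup m_2\in W_\nu$ have a completion $c$, and let $m_i$ lie in class $C_i$ of $\nu_i$. In the witness $m_1\cup m_2\cup c$ we may replace $m_1$ by any member of $C_1$, and then $m_2$ by any member of $C_2$. So all unions of a member of $C_1$ with a member of $C_2$ belong to $W_\nu$. They share the completion $c$, hence lie in one class. By~(\ref{eq:part}), the pairs $(C_1,C_2)$ that arise are exactly those in $J$. The first two claims now follow from $(*)$ for $\nu_1$ and $\nu_2$. Consequently the labeling in Step~3 is well defined, and a quotient for it satisfies $(*)$.
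\end{proof}

\begin{lemma}[Completeness]
If $W$ is read-once, no step fails.
\end{lemma}
\begin{proof}
The projections of $W$ onto $A_\nu$ and onto its complement consist of sets of equal size, so they are antichains. Thus $W_\nu$ is read-once, by Lemma~\ref{lem:cut} or, at the top stage, because $W_\nu=W$. The previous proof shows that $W_\nu=M_J[B]$ at a join. By Lemma~\ref{lem:subst}, $M_J$ is read-once. Every class of $\nu_1$ and $\nu_2$ appears in $J$, so Theorem~\ref{thm:join} applies and Step~2 succeeds.

For Step~3, let $W'$ consist of the sets $m\cup c$, where $m\in M(G)$ and $c$ completes the members of the expansion of $m$. Substituting the blocks into $W'$ gives $W$, so $W'$ is read-once. Its projection onto the variables of $G$ is $M(G)$, and its projection onto the remaining tuples is also an antichain. Lemma~\ref{lem:cut} now gives the required quotient.
\end{proof}

\paragraph{Time Complexity.}
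At stage $\nu$ we have $|J|\le|L_\nu|$. By Theorem~\ref{thm:join} and Lemma~\ref{lem:quot}, Steps~1--3 take time $O(|L_\nu|)$. The sets $L_\nu$ are disjoint, so the total is $O(m_H)$. This also bounds the total size of the stored blocks, and Step~4 visits each of them once. All arrays have linear size. This proves Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:acyclic}
For a fixed acyclic boolean conjunctive query without self-joins, the read-once problem on $n$ tuples can be solved in time $O(n)$.
\end{corollary}
\begin{proof}
Use the bottom-up plan along a join tree~\cite{Yan}. It joins each table with the results of its children, projected onto the variables they share with it. All intermediate tables have at most $n$ tuples, so $H$ is built by radix sorting in time $O(n)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Example.}
In Example~\ref{ex}, the tuples of $R$ form one class. Their quotient is one variable $a$ with block $r_1+\cdots+r_\ell$. The tables $S$ and $T$ have $\ell$ classes each. The first join gives $a(s_1+\cdots+s_\ell)$, whose monomials lie in different classes. The second join is one-to-one. It pairs $s_j$ with $t_j$ and returns $a(s_1t_1+\cdots+s_\ell t_\ell)$. No pair $r_i,s_j$ is ever examined.

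\section{Computing the Read-Once Form without a Plan}\label{sec:noplan}

In this section the query is fixed, and constants may depend on it. The input is an instance $I$ with $n$ tuples.

\begin{theorem}\label{thm:oracle}
Let $Q$ be a fixed boolean conjunctive query without self-joins.
\begin{enumerate}
\item Suppose that, on instances with at most $n$ tuples, the tuples occurring in witnesses can be listed in time $\tau(n)\ge n$. Then the read-once problem for $Q$ can be solved in time $O(\tau(n)\log n)$.
\item If $Q$ is not hierarchical, deciding whether $Q$ holds on an instance reduces in linear time to deciding whether its event expression on another instance is read-once.
\end{enumerate}
\end{theorem}

Now let $Q$ be a union of boolean conjunctive queries, possibly with self-joins and constants. A set of facts is \emph{minimal} if it satisfies $Q$ and no proper subset does. The prime implicants of $Q(I)$ are the minimal subsets of $I$.

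A \emph{folding} of $Q$ is obtained from one disjunct by partitioning its atoms into groups and applying a most general unifier, if there is one, that makes the atoms of each group equal. It is minimal if its set of atoms is minimal when the variables are read as fresh values. Put
\[
w(Q)=\max\bigl(\{1\}\cup\{\subw(P):P\text{ a minimal folding of }Q\}\bigr),
\]
where $\subw$ is submodular width~\cite{Marx}. Acyclic queries have submodular width at most $1$. A disjunct without self-joins has only itself as a folding.

\begin{theorem}\label{thm:ucq}
For every fixed union $Q$ of boolean conjunctive queries, the read-once problem can be solved deterministically in time $\tilde O(n^{w(Q)})$.
\end{theorem}

Both upper bounds use the same procedure. Let $M$ be the family of prime implicants of $Q(I)$. Its members have size at most $k$, the largest number of atoms in a disjunct. We maintain a subinstance $I'$, initially the tuples occurring in $M$, and write $M'$ for the members of $M$ contained in $I'$. We also maintain a partition of $I'$ into \emph{parts}, each with a block. Initially each tuple is a part and its own block.

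A \emph{bundle} is a maximal set of tuples of $I'$ that lie in exactly the same members of $M'$. The \emph{contexts} of a bundle $D$ are the sets $m\setminus D$ with $D\subseteq m\in M'$. Bundles with the same contexts are \emph{parallel}. A \textbf{round} has two steps.
\begin{enumerate}
\item Merge the parts in each bundle into one part, whose block is the product of their blocks.
\item From each class of parallel bundles keep one, give it the sum of the blocks of the class, and delete the tuples of the others from $I'$.
\end{enumerate}

\begin{lemma}\label{lem:round}
$M$ is read-once if and only if one part remains after $2k$ rounds, and then the block of that part is the formula of $M$. If $M$ is read-once, then in every round two bundles that share a context are parallel.
\end{lemma}

It remains to carry out a round without listing $M'$. Without self-joins, bundles can be found by $O(\log n)$ relevance computations, and parallel bundles are recognized from their attribute values. For general $Q$ we use a circuit. A \emph{circuit for $M$} is a DAG of $+$-gates and $\cdot$-gates over tuples whose root has monomials exactly $M$, and whose products combine disjoint sets. Empty products are allowed, and a monomial may be produced in several ways.

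\begin{lemma}\label{lem:circuit}
A circuit for $M$ can be built in time $\tilde O(n^{w(Q)})$.
\end{lemma}

\begin{lemma}\label{lem:usecircuit}
Given $I$ and a circuit for $M$ of size $s$, the read-once problem can be solved in time $O(s+n\log n)$.
\end{lemma}

These two lemmas give Theorem~\ref{thm:ucq}. The proofs of Lemmas~\ref{lem:round}--\ref{lem:usecircuit} and of Theorem~\ref{thm:oracle} are in Appendix~\ref{app:noplan}.

\section{Discussion of Time Complexity}\label{sec:disc}

\noindent\textbf{Comparisons with other algorithms.}
Starting from the same provenance graph, Theorem~\ref{thm:main} saves a factor $n$ on the first term of~(\ref{eq:old}) and removes the other terms. It replaces both the construction and the decomposition of the co-table graph. If that graph is supplied at no cost, for instance from a cache, then the bound in~\cite{RPT} for the decomposition alone and our bound are incomparable.

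Any method that lists the DNF or the co-occurring pairs needs time $\Omega(n^2)$ on Example~\ref{ex}, where Corollary~\ref{cor:acyclic} gives $O(n)$. For the algorithm of~\cite{SDG}, the estimate in~\cite{RPT} is $O(Nn^2k^2)$ on a lineage tree with $N$ nodes.

\smallskip\noindent\textbf{Data complexity.}
For the four-cycle query without self-joins, each fixed plan has a quadratic provenance graph on some instances, while Theorem~\ref{thm:ucq} gives $\tilde O(n^{3/2})$. For the triangle query without self-joins, the method of~\cite{AYZ97} finds all tuples lying in triangles in time $O(n^{2\omega/(\omega+1)+\varepsilon})$ for every $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication. Theorem~\ref{thm:oracle} transfers this bound to the read-once problem.

Theorem~\ref{thm:ucq} gives $\tilde O(n)$ for every fixed union of acyclic queries without self-joins, even when different disjuncts share tables. It gives the same for $E(x,y),E(y,z),E(z,u)$, all of whose foldings are acyclic.

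\section{Related Work}

Golumbic, Mintz and Rotics~\cite{GMR} factor a read-once function of $n$ variables from its irredundant DNF $f$ in time $O(n|f|)$. For general monotone expressions, recognition is coNP-hard already at depth three~\cite{Koz}. Hierarchical queries without self-joins are read-once on every instance~\cite{OH}, and Jha and Suciu~\cite{JS} characterize the unions with that property. The question for a given instance was studied in~\cite{SDG,RPT}. Makhija and Gatterbauer~\cite{MG} study smallest factorizations for queries without self-joins. Their methods recover read-once forms but start from the list of witnesses.

Several of our tools are adapted from other settings. Lemma~\ref{lem:class} is a form of minimization of acyclic automata~\cite{Rev}. Additive ranks resemble the path numbering of Ball and Larus~\cite{BL}. The last step of Lemma~\ref{lem:merge} computes a common refinement of two trees, for which linear-time algorithms are known; see Schaller, Hellmuth and Stadler~\cite{SHS}. The rounds of Section~\ref{sec:noplan} are the classical elimination of twins in a cograph~\cite{CLS}.

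Lemma~\ref{lem:circuit} combines known techniques: the PANDA algorithm~\cite{ANS}, circuits built from tree decompositions~\cite{OZ,BV}, and color coding~\cite{AYZ95}, which was applied to queries in~\cite{PY}. Bienvenu, Figueira and Lafourcade~\cite{BFL25,BFL26} study minimal sets of facts for queries with self-joins through collapsed forms of the query. What Theorem~\ref{thm:ucq} adds is Lemma~\ref{lem:usecircuit}, which finds and verifies the read-once form although the circuit may produce a monomial many times.

\section{Conclusions and Future Work}\label{sec:concl}

For conjunctive queries without self-joins, the read-once problem can be solved in time linear in the provenance graph of any plan. For fixed queries it can be solved without a plan, also in the presence of unions and self-joins.

Two gaps remain. Theorem~\ref{thm:oracle} places the problem between evaluating the query and finding all contributing tuples, and we do not know whether evaluation alone suffices for the yes/no question. With self-joins, we do not know whether the width of the foldings in Theorem~\ref{thm:ucq} can be replaced by the width of the disjuncts.

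\appendix
\section{Proofs from Section~\ref{sec:join}}\label{app:join}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\emph{Weights.} Compute the number $N(v)\le N$ of monomials of each node $v$. Pass pairs $(\mu,o)$ down the tree, starting with $(1,0)$ at the root. Let a node with pair $(\mu,o)$ have children $c_1,\ldots,c_r$.
\begin{itemize}
\item At a $+$-node, $c_j$ receives $(\mu,\ o+\mu\sum_{i<j}N(c_i))$.
\item At a $\cdot$-node, $c_1$ receives $(\mu,o)$, and $c_j$ for $j>1$ receives $(\mu\prod_{i<j}N(c_i),\ 0)$.
\end{itemize}
The weight of a leaf is its value $o$. By induction, the monomials of a node $v$ with pair $(\mu,o)$ have weights $o,o+\mu,\ldots,o+(N(v)-1)\mu$, in the order of the children if $v$ is a $+$-node. This proves (1).

\emph{Generating the monomials.} We build a DAG whose gates denote sets of variables. A gate is the empty set, a single variable, or the disjoint union of two earlier gates. For a node $v$ and a gate $g$, the procedure $\mathrm{List}(v,g)$ returns a linked list with one gate for each set $g\cup m$, $m\in M(v)$.
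\begin{itemize}
\item At a leaf it creates one gate.
\item At a $+$-node it concatenates the lists $\mathrm{List}(c,g)$ of the children.
\item At a $\cdot$-node it adds the leaf children to $g$ one at a time, obtaining $g'$. If there are no other children it returns $g'$. Otherwise it calls $\mathrm{List}(c,g')$ on the first $+$-child and $\mathrm{List}(c,\emptyset)$ on the others. It multiplies these lists one after another, creating a gate for each pair.
\end{itemize}
Apart from the multiplications, the cost is $O(|F|)$. We claim that at most $4(\ell-1)$ gates are created by multiplications in producing a list of length $\ell$. Concatenation preserves this bound. Multiplied lists have lengths $a,b\ge2$, so $ab\le4(a-1)(b-1)$, and hence
\[
4(a-1)+4(b-1)+ab\le4(ab-1).
\]
The claim follows, so $\mathrm{List}(\mathrm{root},\emptyset)$ takes time $O(|F|+N)$.

Adding weights upward in the DAG gives the weight and the rank of each output gate, which proves (2). Passing minima and maxima downward from the output gates proves (3) for leaves. A monomial visits an internal node exactly when it visits one of its children, so one pass up $F$ completes (3).

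\emph{Size.} Let $s$ be the sum, over the $+$-nodes, of the number of children minus one. Induction, using $ab\ge a+b-1$, gives $N\ge s+1$. There are at most $s$ $+$-nodes, with at most $2s$ children in all. Every $\cdot$-node is one of these children or the root. In a tidy formula it has at most one leaf child. So $|F|\le s+2(2s+1)\le5N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quot}]
\emph{Construction.} For each node $v$, find the least-rank monomial $d(v)$ that visits it. Partition the children $c$ of each $+$-node according to the class of $d(c)$. One radix sort does this for all $+$-nodes. Call a resulting set with at least two children a \emph{group}.

Replace each group that is not below a member of another group by a new variable, whose block is the sum of the group. Then replace the leaf children of each $\cdot$-node, if any, by one variable, whose block is their product. Suppress nodes with one child after each of the two operations. The result is a tidy formula $G'$ with blocks $B$ over the variables of $G$, and $M(G)=M(G')[B]$.

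\emph{Test.} Compute rank weights for $G'$. Send the weight of each variable down its block, to all children of a $+$-node and to the first child of a $\cdot$-node, the other children receiving zero. Every monomial of the block then has that weight. So Lemma~\ref{lem:rank}(2) gives, for each monomial of $G$, the rank of the monomial of $G'$ whose expansion contains it. Accept if this partition equals $\kappa$. The total time is $O(|G|+N)$, and an accepted $G'$ is a quotient.

\emph{The test succeeds if a quotient exists.} Let $G^*$, with blocks $B^*$, be a quotient. By uniqueness of canonical forms, $G$ is obtained by putting the blocks at the leaves of $G^*$ and merging the root of a block with its parent when their labels agree.

Let $c,c'$ be distinct children of a $+$-node $p$ of $G$. Ranks are additive and distinct, so $d(c)$ and $d(c')$ agree outside $p$. If $c$ and $c'$ lie within one block, these two monomials meet the same blocks and so have the same class. Otherwise $p$ comes from $G^*$, and $c,c'$ come from different children of $p$ in $G^*$. The two monomials then meet different sets of blocks and have different classes.

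Hence the groups are exactly the sets of children of the $+$-nodes of the blocks $B^*$. The first replacement turns each of these blocks into a variable or a product of variables, so each class becomes a single monomial. The second replacement preserves this. Thus $G'$ is a quotient.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
If $|J|=1$, each $G_i$ is a single variable and we return their product. Let $|J|\ge2$, and let $F$ be the formula of $M_J$. By Lemma~\ref{lem:cut}, $(X_1,X_2)$ is a cut of $F$, and $F|_{X_i}=G_i$.

\emph{The shape of $F$.} Every $+$-node of $F$ contains variables of both sides. Otherwise two monomials would differ on one side only, and $J$ would not be a bijection. Each child of a $+$-node therefore contains both sides and is a $\cdot$-node. Since $G_i$ is tidy, a $\cdot$-node of $F$ has at most one leaf child in $X_i$.

Call a $\cdot$-node of $F$ \emph{terminal} if it has no $+$-child. It has exactly two children $x_1\in X_1$ and $x_2\in X_2$, which we call \emph{partners}. In $G_i$, the leaf $x_i$ has a $+$-node as parent. Every other leaf of $F$ has a $+$-node as a sibling, and its parent in the corresponding $G_i$ is a $\cdot$-node. We call these other leaves \emph{factors}. Thus the leaves that have partners can be recognized in $G_1$ and $G_2$.

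\emph{Finding the partners.} For $x\in X_1\cup X_2$, let $\sigma(x)$ consist of the least and the greatest rank of $m_1$ over the pairs $(m_1,m_2)\in J$ with $x\in m_1\cup m_2$. Lemma~\ref{lem:rank}(3), applied to $G_1$ and to $G_2$, computes $\sigma$. Partners occur in the same monomials of $F$, so they have equal $\sigma$.

Suppose that distinct leaves $x,y$ of $G_1$, both with $+$-parents, have $\sigma(x)=\sigma(y)$. Then $y$ lies in both the least and the greatest monomial containing $x$. Both monomials choose $y$ at its parent $p$, so $p$ is not an ancestor of $x$. By Lemma~\ref{lem:rank}(1), the least monomial then chooses the first child of $p$ and the greatest chooses the last, a contradiction. So sorting by $\sigma$ identifies all partners.

\emph{Skeletons.} Form a tree $K$ from $F$ by turning each terminal node into a leaf, deleting the factors, and suppressing each $\cdot$-node left with one child. Record each factor at its former parent, or at the child that replaced that parent. The labeled tree $K$, with its factors and partners, determines $F$. Form $K_i$ from $G_i$ by deleting and recording factors in the same way. Through the partners, $K$, $K_1$ and $K_2$ have the same leaves.

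Consider what happens in passing from $F$ to $F|_{X_i}$. Apart from the terminal nodes, the only nodes left with one child are the $\cdot$-nodes with one $+$-child and no factor in $X_i$. Such a node is suppressed, and its child merges with its parent, if it has one. Therefore $K_i$ is obtained from $K$ by keeping only the factors in $X_i$ and contracting every edge from a $+$-node to a $+$-child that has no such factor.

In $K$, a $+$-child of a $+$-node always carries a factor, because it replaced a suppressed $\cdot$-node. So every node of $K$ survives in $K_1$ or in $K_2$, with the same label and the same leaves below it. Its factors are those of its copies.

\emph{Recovering $K$.} The number of leaves below a node increases strictly along every path from a leaf to the root of $K$. The paths from that leaf in $K_1$ and $K_2$ are subsequences of this path, and together they cover it. We therefore recover the path by merging the two in order of leaf count, identifying nodes with equal counts. We do this from each leaf in turn, and stop at the first node reached by an earlier walk. Every step, except the last of a walk, finds a new node of $K$. The total time is $O(|G_1|+|G_2|+|J|)=O(|J|)$.
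\end{proof}

\section{Proofs from Section~\ref{sec:noplan}}\label{app:noplan}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We maintain three properties. Every tuple of $I'$ occurs in $M'$. Every member of $M'$ is a union of parts. Finally, $M=M'[B]$ when the parts are read as variables.

The first step of a round clearly preserves them. For the second, note that no member of $M'$ contains two parallel bundles $D,D'$, since a context of $D'$ is disjoint from $D'$. Replacing a bundle by a parallel one takes a member of $M'$ to a member of $M'$. So the old family is obtained from the new one by replacing kept bundles with parallel ones in all possible ways, which is the substitution of the sums. In particular, every kept bundle still occurs. The properties are preserved, and if one part remains, its block is a formula for $M$.

Now let $M$ be read-once. By Lemma~\ref{lem:subst}, the family $M'$ over the parts has a formula. Two of its leaves lie in the same monomials exactly when they are children of one $\cdot$-node. Indeed, their least common ancestor must be a $\cdot$-node, and a $+$-node between it and one leaf would allow a monomial containing only the other leaf.

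After these leaves are merged, suppose distinct leaves $x,y$ share a context $c$. The monomials $c\cup\{x\}$ and $c\cup\{y\}$ choose different children at some $+$-node. Their parts below these children are disjoint, so they are $\{x\}$ and $\{y\}$. Monomials of a $\cdot$-node have at least two variables, so $x$ and $y$ are themselves children of the $+$-node. Conversely, leaf children of one $+$-node are parallel. This proves the second assertion.

A round thus only merges sibling leaves, and it removes every internal node whose children are all leaves. So it lowers any positive height. Initially a path contains at most $k-1$ $\cdot$-nodes, and the height is less than $2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(1) One call to the given procedure yields the initial $I'$. We show how to perform a round. Give the tuples distinct identifiers of $O(\log n)$ bits. For each table, bit position and bit value, run the procedure on $I'$ with that table restricted to the tuples having that bit value.

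Tuples of one bundle are listed in the same runs. Conversely, suppose a witness in $I'$ contains $s$ but not $t$. Its tuple $t'$ from the table of $t$ differs from $t$ in some bit. The corresponding run that keeps $t'$ lists $s$ but not $t$. Hence sorting the tuples by their $O(\log n)$ outcomes gives the bundles.

A bundle has at most one tuple per table. Its \emph{key} is its set of tables, together with the values it gives to the query variables shared with the other tables. The key determines the contexts, and any one context determines the key. Sorting by key therefore gives the classes of parallel bundles. Lemma~\ref{lem:round} completes the proof.

(2) Since $Q$ is not hierarchical, there are variables $x,y$ and atoms $R,S,T$ such that $R$ contains $x$ but not $y$, $S$ contains both, and $T$ contains $y$ but not $x$. Given $I$, discard the tuples that do not match their atoms. Replace each remaining tuple by copies in which the values of $x$ and $y$, where present, are tagged with one bit each. Use all choices of bits, except $(1,1)$ in atoms containing both variables. Call the result $\hat I$.

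The witnesses of $\hat I$ are those of $I$ tagged with $(0,0)$, $(0,1)$ or $(1,0)$. If $I$ has no witness, $Q(\hat I)$ is false and hence read-once. Otherwise fix a witness of $I$. Set to false every tuple that is not a copy of one of its tuples, and set to true its copies outside $R$ and $T$. What remains is $r_0t_0+r_0t_1+r_1t_0$, which is not read-once. So $Q(\hat I)$ is not read-once.
\end{proof}

The last two proofs use the following published results.

\smallskip\noindent\textbf{Fact A} (\cite[Section~6]{ANS}). Let $P$ be a fixed conjunctive query. On an instance with $n$ tuples, one can compute in time $\tilde O(n+n^{\subw(P)})$ a constant number of tree decompositions of $P$, with a relation for each bag. Every satisfying assignment of $P$ belongs to the join of the bag relations of at least one of these decompositions.

\smallskip\noindent\textbf{Fact B} (\cite{NSS}). For fixed $q$, one can construct in time $O(n\log n)$ a family of $O(\log n)$ maps from an $n$-element set to $q$ colors, such that every subset of size at most $q$ is mapped injectively by one of them.

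\smallskip
We apply Fact~B, with $q=k\alpha$ fresh colors, to the values in $I$ that are not constants of $Q$. We extend each map by the identity on the constants of $Q$ and call the results \emph{colorings}. For a set $m$ of at most $k$ tuples, some coloring $\chi$ is an isomorphism from $m$ to $\chi(m)$. Recall also that satisfaction of $Q$ is preserved by maps of values that fix its constants.

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
We use the following observation. Suppose a set $E$ of facts satisfies $Q$, and a map of values fixing the constants sends the facts of $E$ bijectively onto a minimal set $E'$. Then $E$ is minimal, because a proper subset satisfying $Q$ would map to a proper subset of $E'$ satisfying $Q$.

Consider the triples $(P,\chi,\gamma)$ in which $P$ is a minimal folding, $\chi$ is a coloring, and $\gamma$ maps the variables of $P$ to colors and constants of $Q$. We require that $\gamma$ keep the atoms of $P$ distinct and that $\gamma(P)$ be minimal. There are $O(\log n)$ triples. We claim that $M$ consists of the sets $h(P)$, over all triples and all satisfying assignments $h$ of $P$ in $I$ with $\chi\circ h=\gamma$.

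Such a set $h(P)$ satisfies $Q$, and $\chi$ maps it bijectively onto $\gamma(P)$. So it is minimal. Conversely, any $m\in M$ is the image of a disjunct under some assignment. Group the atoms of the disjunct by their images. The assignment factors through a most general unifier of these groups. This gives a folding $P$ and an assignment $h$ that maps its atoms bijectively onto $m$. By the observation, $P$ is minimal. Choose $\chi$ injective on the values of $m$, and put $\gamma=\chi\circ h$. Then $(P,\chi,\gamma)$ is one of the triples, which proves the claim.

Fix a triple. Give each atom of $P$ its own copy of its table, restricted to the tuples that match the atom and have the colors prescribed by $\gamma$. Apply Fact~A. In each decomposition, assign every atom to one bag containing its variables, and delete the bag tuples that violate an assigned atom. The union of the joins is now exactly the required set of assignments $h$.

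Root each decomposition. For each bag tuple create a $\cdot$-gate. Its inputs are the database tuples for the atoms assigned to the bag and, for each child bag, a $+$-gate over the child tuples that agree with it. One such $+$-gate is shared for each value of the variables common to the two bags. The sum of the gates of the root bag produces the sets $h(P)$ for the assignments $h$ in the join. The size is linear in the bag relations. Different atoms yield different tuples, since their images under $\gamma$ differ, so products combine disjoint sets. Finally, take the sum over all decompositions and triples, and remove the gates that produce nothing or are not reachable from the root.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:usecircuit}]
We first construct a formula that is correct if $M$ is read-once, and then verify it. We may assume that each tuple has one leaf, that nonempty products are binary, and that every gate contributes to the root. All sets below have at most $k$ tuples, so an operation on them takes constant time.

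\emph{Performing a round.} Delete the leaves outside $I'$ and the gates that no longer contribute. This gives a circuit for $M'$. Besides the monomials $M(g)$ of a gate, define a family $C(g)$ from the top down. At the root it is $\{\emptyset\}$. At any other gate $g$ it is the union of the contributions of the parents $p$. A $+$-gate contributes $C(p)$, and a gate $p=g\cdot g'$ contributes $\{c\cup m:c\in C(p),\,m\in M(g')\}$. For a leaf $t$ we get $C(t)=\{m\setminus\{t\}:t\in m\in M'\}$.

Order sets of tuples as binary numbers, that is, by the largest tuple in their symmetric difference. For each family $M(g)$ and $C(g)$, store only its least member and the intersection of its members. For a union of families, take the least of the least members and intersect the intersections. For a product of families on disjoint sets, take the union in both components. Repeated monomials do not affect these values, so two passes compute all of them in time $O(s)$.

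We now know, for each tuple $t$, the intersection of the members of $M'$ containing $t$ and the least such member. Two tuples lie in one bundle exactly when their intersections are equal. Removing a bundle from the least member containing it gives its least context. We group the bundles by least context and treat these groups as the parallel classes.

Reject if some tuple of $I'$ ceases to occur in $M'$, or if more than one part remains after $2k$ rounds. Otherwise we obtain a formula $F$ on the tuples occurring in $M$. Reject also if $F$ has a monomial of size greater than $k$. If $M$ is read-once, Lemma~\ref{lem:round} shows that our groups are the true parallel classes. In that case we have not rejected, and $M(F)=M$.

\emph{Testing that $M\subseteq M(F)$.} Build the directed series-parallel network of $F$. A variable is an edge, a product is a series composition, and a sum is a parallel composition. The monomials of $F$ are the paths from the source to the sink. For a set $m$ of edges, let
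\[
\partial m=\sum_{t\in m}\bigl(e_{\mathrm{head}(t)}-e_{\mathrm{tail}(t)}\bigr),
\]
where $e_v$ is the unit vector of vertex $v$. The network is acyclic, so $m$ is such a path exactly when $\partial m=e_{\mathrm{sink}}-e_{\mathrm{source}}$.

Evaluate $\partial$ upward in the original circuit. Add the vectors at a $\cdot$-gate, require all children of a $+$-gate to have the same vector, and require $e_{\mathrm{sink}}-e_{\mathrm{source}}$ at the root. If these checks pass, then by induction every monomial of a gate has the vector of that gate, so $M\subseteq M(F)$. Conversely, let $M\subseteq M(F)$. Any two monomials of one gate extend to members of $M$ by the same disjoint set, so they have equal vectors, and the checks pass. Each vector has at most $2k$ nonzero entries, so the test takes time $O(s+n)$.

\emph{Testing that every monomial of $F$ satisfies $Q$.} A set $m$ of at most $k$ tuples satisfies $Q$ if and only if $\chi(m)$ does for every coloring $\chi$. For each $\chi$, compute the family $\{\chi(m):m\in M(v)\}$ at every node $v$ of $F$, from the leaves up. There are only constantly many sets of facts over the colors and the constants of $Q$, so this takes time $O(n)$. Check that all sets at the root satisfy $Q$. The total over all colorings is $O(n\log n)$.

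If both tests pass, then $Q(I)$ implies $F$ and $F$ implies $Q(I)$, and we return $F$. If $M$ is read-once, both pass because $M(F)=M$. So we may reject whenever one fails.
\end{proof}

\end{document}
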